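# Eliminating IF-THEN-ELSE from Algebraic Programs for Continuous Functions and Closed Sets at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

Interval methods for equations and for global optimization process a program one operation at a time. Kearfott [7] extended them to non-smooth programs by giving interval, derivative and slope formulas for $|\cdot|$, max, and the branch function

$$\chi(g,q,r)=\begin{cases} q & \text{if } g<0,\\ r & \text{otherwise.}\end{cases}$$

These formulas work best when each branch joins two pieces that meet. Many algorithms for continuous functions are not of that kind. They pivot, round, or select a combinatorial structure, so their intermediate variables jump although their result does not. The interval value of such a program need not shrink with the box. This raises the question of whether a continuous function ever needs branches, and what it costs to remove them.

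The question is answered here for algebraic programs, with no restriction on the degree of the branch conditions. Suppose a program of length $s$ uses $+,-,\times,\div,\sqrt{\ }$ and $\chi$, and computes $f:\mathbb R^n\to\mathbb R$. Each of the following can be written down in polynomial time and has length $O(n^3s)$.

- **Closed sets and equations** (Theorem 8, Corollary 9). If $\{f\ge0\}$ is closed, it is the zero set of a program that uses only $+,-,\times,\max$. If $f$ is continuous, such a program has the same sign as $f$ everywhere. Square roots are added only if the given program has them.
- **Values** (Theorem 10). If $f$ is continuous, it is computed exactly by a program without branches in which *every operation is continuous and everywhere defined*. The operations are $+,-,\times,\sqrt{|\cdot|}$ and a clipped quotient.
- **Discontinuous functions** (Theorem 12). Any $f$ can be computed with the operations of the first item, $n$ tests, and one final division. The resulting number of cases, $n+1$, is optimal.

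The bounds count exact real operations. The new programs use doubly exponentially small constants, obtained by repeated squaring, and are not proposed for floating point use.

Most earlier work concerns piecewise linear functions. Hertrich and Sering [6] asked whether comparisons make such functions cheaper to compute than affine operations and max do. Polynomial-size programs in $+,-,\max$ are now known for efficiently computable, positively homogeneous, continuous piecewise linear functions with short integer coefficients; see [11] and the work discussed there. Those programs use fewer operations than the ones below, but the results do not cover nonlinear conditions or pieces. In the nonlinear case, $+,-,\times,\max$ do not suffice for values at any length, since Lai, Lim and Ren [9] have disproved the Pierce–Birkhoff conjecture.

For closed sets, the finiteness theorem [2, §2.7] gives a description by non-strict inequalities, and Solernó [10] made it effective with singly exponential bounds. A program can test exponentially many polynomials of exponential degree, so this does not give a short program. To my knowledge, no polynomial bound was known for nonlinear programs, either for sets or for values.

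Several known ideas are used. Separating "zero" from "nonzero" by a chain of widely spaced thresholds is due to Gabrielov and Vorobjov [4]. Rapidly growing or decreasing numbers serve as substitutes for generic or infinitesimal ones in, for example, [8]. Exhausting the scales of a vector in about $n$ rounds is the pattern of Frank and Tardos [3] for linear forms. The new step is to let each round take its thresholds from the error committed in the preceding round.

Section 1 fixes the model, and §2 gives an example. Section 3 contains the estimates, the constructions, and their consequences for interval computations. Discontinuous functions are treated in §4.

## 1 Programs with Branches

### 1.1 Definitions

A *program* of length $s$ is a list of $s$ entries, beginning with the inputs $x_1,\dots,x_n$ and the constants $1$ and $1/2$. Every later entry applies one operation to earlier entries. Other rational constants are built at a cost proportional to their bit length. Loops with a fixed bound are unrolled.

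An entry is undefined if it divides by zero, takes the root of a negative number, or has an undefined argument. The exception is $\chi(g,q,r)$, which needs only its *guard* $g$ and the selected argument.

**Assumption 1** *$P$ is a program of length $s$ in $+,-,\times,\div,\sqrt{\ },\chi$, and its last entry $f(x)$ is defined for every $x\in\mathbb R^n$.*

A function given only on a box with rational endpoints is covered by first clipping the inputs to the box. This preserves continuity of $f$ and closedness of $\{f\ge0\}$.

A program is *plain* if it uses only $+,-,\times,\max$ and $\sqrt{|\cdot|}$. It is *root-free* if it takes no square roots. Throughout,

$$\rho(x)=\frac1{1+x_1^2+\dots+x_n^2},\qquad [t]=\min\{1,\max\{0,t\}\}.$$

### 1.2 Some Formulas

#### 1.2.1 Fractions

Division is removed by carrying each entry as a pair $(N,D)$ that stands for $N/D$. Inputs and constants have $D=1$. The rules are:

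- Sum or difference: $(N_1D_2\pm N_2D_1,\ D_1D_2)$.
- Product: $(N_1N_2,\ D_1D_2)$.
- Maximum: $(\max\{N_1D_2,N_2D_1\},\ D_1D_2)$.
- Root: $(\sqrt{|N_1D_1|},\ D_1)$.
- Quotient: $(N_1D_2N_2,\ D_1N_2^2)$, or $(N_1D_2,\ D_1N_2)$ when the divisor is known to be positive.
- Branch with guard $(N_0,D_0)$: $\big(\chi(N_0,N_1,N_2),\ \chi(N_0,D_1,D_2)\big)$.

Whenever the original entry is defined, $D>0$ and the entry equals $N/D$.

Apply these rules to $P$, and from now on let $(N,D)$ denote the pair for $f$. Append the two entries

$$I=\chi(N,1,0),\qquad J=\chi(-D,1,0).$$

The result $P^*$ has length $O(s)$, has no divisions, and has all its entries defined everywhere. Note that $I=0$ exactly where $f\ge0$, and that $J=1$ everywhere.

The same rules, with the second form of the quotient, give the following.

**Lemma 1** *A program of length $r$ in the plain operations and $\div$ can be converted to a plain program of length $O(r)$ that computes a pair $(A,B)$ for each entry. No roots are introduced into a root-free program. At any input at which all divisors are positive, $B>0$ and the entry equals $A/B$. Moreover:*

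*(a) if every divisor is itself an input, with value at most $1$, then $B\le1$;*

*(b) if every divisor is at least $\mu$, where $0<\mu\le1$, then $B\ge\mu^{3^r}$.*

*Proof.* In case (a), each $B$ is a product of divisors. In case (b), each new $B$ is an earlier one, a product of two earlier ones, or such a product times a divisor. Induction on $r$ applies. ∎

#### 1.2.2 Paths

A *path* $\sigma$ prescribes, for every branch of $P^*$, the outcome "$<$" or "$\ge$". Forcing these outcomes turns each entry $z$ into a continuous semialgebraic function $z^\sigma$ on $\mathbb R^n$. Let $\mathcal G$ be the finite set of all forced guards $g_i^\sigma$. The *margin* and the *violation* of $\sigma$ at $x$ are

$$m_\sigma(x)=\min\big(\{1\}\cup\{-g_i^\sigma(x):\sigma_i\text{ is }<\}\big),$$

$$v_\sigma(x)=\max\big(\{0\}\cup\{-g_i^\sigma(x):\sigma_i\text{ is }\ge\}\big).$$

The point $x$ *follows* $\sigma$ if the true run of $P^*$ at $x$ has the outcomes $\sigma$. By induction over the branches,

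$$x\text{ follows }\sigma\iff m_\sigma(x)>0\ \text{ and }\ v_\sigma(x)=0. \tag{1}$$

#### 1.2.3 The Clipped Quotient

Define $p\oslash 0=0$ and

$$p\oslash q=\min\big\{|q|,\ \max\{-|q|,\ p/q\}\big\}\qquad(q\ne0).$$

Since $|p\oslash q|\le|q|$, this operation is continuous on all of $\mathbb R^2$. It equals $p/q$ when $q\neq0$ and $|p|\le q^2$.

It is Lipschitz in $q$ with constant $1$. A change $\Delta$ in $p$ alters it by at most $\min\{|\Delta/q|,2|q|\}\le\sqrt{2|\Delta|}$. Its exact range over a box is found by taking $p$ at an endpoint, and $q$ at an endpoint or at $\pm\sqrt{|p|}$.

## 2 Example – A Continuous Function with a Jump Inside

Consider the program

$$k=\chi(x,-1,1),\qquad f=(x-k)^2 .$$

It computes the continuous function $(1-|x|)^2$, whose roots are $\pm1$. On $[-h,h]$ the guard has no fixed sign, so the interval rule of [7] returns the hull $[-1,1]$ for $k$. The results are:

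| $h$ | range of $f$ | interval value |
|---|---|---|
| $0.1$ | $[0.81,\ 1]$ | $[0,\ 1.21]$ |
| $0.01$ | $[0.9801,\ 1]$ | $[0,\ 1.0201]$ |
| $\to0$ | $\to[1,1]$ | $\to[0,1]$ |

No amount of subdivision lets this test exclude a root at $0$.

The example also shows the method. Run the program with a tolerance $\varepsilon$, treating a guard in $(-\varepsilon,0)$ as if it were nonnegative. For $x>-\varepsilon$ the result is $(x-1)^2$. The violation is $v=\max\{0,-x\}$, and the error is exactly $4v$. If $v=0$, the result is right. If $v>0$, a second run with a tolerance smaller than $v$ takes the correct branch.

The second run becomes singular as $v\to0$. However, the correction that it supplies also tends to zero. In general, continuity of $f$ will bound the error by a root of the violation, and the dimension will bound the number of runs.

## 3 Elimination Theory

Assumption 1 is in force throughout this section.

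### 3.1 Two Estimates

Both estimates come from the following form of quantifier elimination.

**Theorem 2** (One block of quantifiers in [1, Theorem 14.16]) *Let $W=\{u\in\mathbb R^\ell:\exists y\in\mathbb R^k\ \Phi(u,y)\}$. Here $\Phi$ is a Boolean combination of sign conditions on integer polynomials of degree at most $d\ge2$, with coefficients of at most $\tau$ bits. Then $W$ is a Boolean combination of sign conditions on integer polynomials of degree $d^{O(k)}$, with coefficients of $\tau d^{O(k\ell)}$ bits.*

Theorem 2 is applied only to the sets $W$ in the proofs of Lemmas 4 and 5. Each of these is described by introducing one variable for each entry of at most $n+2$ true or forced runs of $P^*$, and a bounded number of further variables. A root $z=\sqrt{|y|}$ is described by $z\ge0$, $z^4=y^2$. Hence $k=O(ns)$, $\ell\le n+1$, $d=4$ and $\tau=O(1)$.

There are therefore absolute positive integers $c_0,c_1$ for which

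$$K=2^{c_0ns},\qquad \delta=2^{-2^{c_1n^2s}} \tag{2}$$

have the following property. Every polynomial that Theorem 2 supplies for these sets has degree less than $K$, and the absolute values of its coefficients sum to less than $1/\delta$. The elimination itself is never carried out.

Call $(u_0,\dots,u_k)$ *steep* if

$$0<u_0\le\delta,\qquad 0<u_{i+1}\le u_i^K\quad(0\le i<k).$$

**Lemma 3** *No steep point is a boundary point of one of these sets $W$.*

*Proof.* Let $Q$ be a nonzero polynomial in the description of $W$, and let $u$ be steep. Among the monomials of $Q$, choose $u^\alpha$ with the least exponent of $u_k$, then the least exponent of $u_{k-1}$, and so on.

Let $u^\beta$ be another monomial of $Q$, and let $i$ be the largest index with $\beta_i\ne\alpha_i$. Then $\beta_i>\alpha_i$. If $i=0$, then $u^\beta/u^\alpha\le u_0\le\delta$. If $i\ge1$, then

$$u^\beta/u^\alpha\le u_i\prod_{j<i}u_j^{-\alpha_j}\le u_i\,u_{i-1}^{-(K-1)}\le u_{i-1}\le\delta .$$

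The coefficient of $u^\alpha$ is a nonzero integer, so this term outweighs all the others together. Thus $Q(u)\ne0$, and every polynomial in the description has constant sign near $u$. ∎

For $g_0,\dots,g_n\in\mathcal G$, let $W$ be the image of $\mathbb R^n$ under $(-g_0,\dots,-g_n)$. This semialgebraic subset of $\mathbb R^{n+1}$ has dimension at most $n$. Each of its points is therefore a boundary point, and Lemma 3 gives the first estimate.

**Lemma 4** *For all $x\in\mathbb R^n$ and $g_0,\dots,g_n\in\mathcal G$, the point $(-g_0(x),\dots,-g_n(x))$ is not steep.*

Although $\mathcal G$ may be exponentially large, its small negative values at any one point thus occupy at most $n$ widely separated scales.

The second estimate is a Łojasiewicz inequality; compare [10]. It is the only place where closedness or continuity enters.

**Lemma 5** *Let $0<t\le\min\{\delta,\rho(x)\}$, and let $\sigma$ be a path.*

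*(a) Let $C$ be $\mathbb R^n$, or let $C=\{f\ge0\}$ if that set is closed. If $x\in C$, $m_\sigma(x)\ge t$ and $v_\sigma(x)\le t^K$, then some point of $C$ follows $\sigma$.*

*(b) If $f$ is continuous, $m_\sigma(x)\ge t$ and $v_\sigma(x)\le t^K$, then $|D^\sigma(x)f(x)-N^\sigma(x)|<t$.*

*(c) If $f$ is continuous, then $|f(x)|<t^{-K}$.*

*Proof.* In each case, continuous functions $\varphi\le\rho$ and $\psi\ge0$ are chosen on a closed set $C$, with $\psi>0$ wherever $\varphi>0$. Put

$$W=\{(t',u):\exists y\in C,\ \varphi(y)\ge t',\ \psi(y)\le u\}.$$

The set $\{y\in C:\varphi(y)\ge t\}$ is compact. If it is not empty, $\psi$ has a positive minimum $\theta$ on it, and $(t,\theta)$ is a boundary point of $W$. Lemma 3 then gives $\theta>t^K$. Hence, on $C$,

$$\varphi\ge t\ \Longrightarrow\ \psi>t^K. \tag{3}$$

For (a), suppose that no point of $C$ follows $\sigma$. By (1), the choice $\varphi=\min\{\rho,m_\sigma\}$, $\psi=v_\sigma$ is admissible. Then (3) contradicts the hypothesis on $x$.

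For (b), take $C=\mathbb R^n$, $\varphi=\min\{\rho,m_\sigma,|D^\sigma f-N^\sigma|\}$ and $\psi=v_\sigma$. This is admissible because $D^\sigma f=N^\sigma$ at every point that follows $\sigma$.

For (c), take $C=\mathbb R^n$, $\varphi=\rho$ and $\psi=1/(1+|f|)$. ∎

### 3.2 Runs with a Tolerance

Fix $x$ and a *scale* $\lambda$ with $0<\lambda\le\delta\rho(x)/2$. Define

$$a_0=\lambda,\qquad \varepsilon_j=a_j^{4K},\qquad a_{j+1}=\varepsilon_j^{4K}. \tag{4}$$

A *stage* at scale $\lambda$ consists of $n+1$ runs of $P^*$, numbered $j=0,\dots,n$. In run $j$, the $i$-th branch $\chi(g,q,r)$ is replaced by

$$r+b_i(q-r),\qquad\text{where}\quad y_i=-g,\quad b_i=\Big[\frac{y_i-\varepsilon_j}{\varepsilon_j}\Big].$$

The run also computes a *weight* and a violation,

$$\omega_j=\min_i\Big[\max\Big\{2-\frac{2y_i}{\varepsilon_j},\ \frac{y_i}{a_j}-1\Big\}\Big],\qquad v_j=\max\Big\{0,\ \max_i\,(1-b_i)y_i\Big\}.$$

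Write $N_j,D_j,I_j$ for the values of $N,D,I$ in run $j$.

The numbers (4) cost $O(n\log K)=O(n^2s)$ squarings. Given these numbers, the stage takes $O(ns)$ plain operations and divisions, and its only divisors are the $a_j$ and $\varepsilon_j$.

**Lemma 6** *(a) If $\omega_j>0$, then run $j$ is the forced run of a path $\sigma$, with $m_\sigma(x)\ge a_j$ and $v_j=v_\sigma(x)<\varepsilon_j$.*

*(b) At least one run has $\omega_j=1$.*

*Proof.* (a) If $\omega_j>0$, then for every $i$ either $y_i<\varepsilon_j$ or $y_i>a_j\ge2\varepsilon_j$. In the first case $b_i=0$, and in the second $b_i=1$. These values define $\sigma$, and the claims follow.

(b) Suppose that $\omega_j<1$. Then some $y_i$ lies in $(\varepsilon_j/2,\,2a_j)$. Let $u_j$ be the first such $y_i$. All earlier branches have $b_i\in\{0,1\}$, so $u_j=-g(x)$ for some $g\in\mathcal G$.

If this happened for every $j$, then $u_0<2\lambda\le\delta$ and

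$$u_{j+1}<2\varepsilon_j^{4K}\le(\varepsilon_j/2)^K<u_j^K .$$

The point $(u_0,\dots,u_n)$ would be steep, contrary to Lemma 4. ∎

Lemma 4 also limits the number of stages.

**Lemma 7** *There are no stages at scales $\lambda_0,\dots,\lambda_n$, at a common point $x$, with the following property: stage $i$ has a run of positive weight and positive violation $v^{(i)}$, and $\lambda_{i+1}\le v^{(i)}$ for $i<n$.*

*Proof.* By Lemma 6(a), each $v^{(i)}$ equals $-g(x)$ for some $g\in\mathcal G$, and $v^{(i)}<\lambda_i^K$. Thus $v^{(0)}\le\delta$ and $v^{(i+1)}\le(v^{(i)})^K$. This contradicts Lemma 4. ∎

### 3.3 Closed Sets and Equations

For a stage, put

$$V=\max_j\omega_jv_j,\qquad R=\sum_j\omega_jI_j .$$

Both are nonnegative by Lemma 6(a). Apply Lemma 1 to the stage, with the numbers (4) regarded as inputs. Let $V^*$ and $R^*$ be the numerators of $V$ and $R$. They are computed by plain operations, so they are defined even for $\lambda=0$. For $\lambda>0$ they have the signs of $V$ and $R$, and $V^*\le V$ by Lemma 1(a).

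Now chain the stages by

$$\lambda_0=\delta\rho(x)/2,\qquad \lambda_{i+1}=\lambda_i\,V^*(x,\lambda_i). \tag{5}$$

If $\lambda_i=0$, then $\lambda_{i+1}=0$. If $\lambda_i>0$, then $0\le\lambda_{i+1}\le V<\lambda_i$. In that case $\lambda_{i+1}>0$ exactly when some run of positive weight has positive violation, and one such violation is at least $\lambda_{i+1}$. Lemma 7 therefore gives $\lambda_{n+1}=0$.

Call the largest $i$ with $\lambda_i>0$ the *last stage* at $x$. In the last stage, every run of positive weight has violation zero. By (1) and Lemma 6,

$$\text{the last stage has runs of positive weight, and each is the true run of }P^*\text{ at }x. \tag{6}$$

**Theorem 8** *Under Assumption 1, suppose that $S=\{x:f(x)\ge0\}$ is closed. Then a plain program of length $O(n^3s)$ computes a function $H\ge0$ with $S=\{x:H(x)=0\}$. It is root-free if $P$ is, and it can be constructed from $P$ in polynomial time.*

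*Proof.* Let

$$H_0(x)=\sum_{i=0}^n\lambda_i\,R^*(x,\lambda_i).$$

Every term is nonnegative.

If $x\notin S$, the true run has $I=1$. By (6), the term of the last stage is positive.

If $x\in S$, consider any run of positive weight in a stage of positive scale, and let $\sigma$ be its path. Then $m_\sigma(x)\ge a_j$ and $v_\sigma(x)<a_j^K$. By Lemma 5(a) with $t=a_j$, some point of $S$ follows $\sigma$. The value $I^\sigma$ is a constant determined by $\sigma$, and at that point it is $0$. Hence $I_j=0$, and every term of $H_0$ vanishes.

There are $n+1$ stages, each of length $O(n^2s)$, and $\delta$ costs $O(n^2s)$ squarings. The only division left is the one in $\rho$, whose divisor is always positive. Apply Lemma 1 once more, and let $H$ be the numerator of $H_0$. Each step is a fixed rewriting of $P$ that depends only on $n$, $s$, $c_0$ and $c_1$, so the construction takes polynomial time. ∎

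If $f$ is continuous, Theorem 8 applies to $f$ and to $-f$. Subtracting the first resulting function from the second gives

**Corollary 9** *Under Assumption 1, suppose that $f$ is continuous. Then a plain program of length $O(n^3s)$, root-free if $P$ is, computes a function with the same sign as $f$ at every point.*

**Remark 1** A zero set can be recognized with one test. So, up to polynomial factors, root-free programs with branches decide the same closed sets as programs in $+,-,\times,\max$ followed by a single test. An example is the set of matrices that have a nonzero nonnegative null vector. Whether this linear programming problem has real algebraic programs of polynomial length is therefore a question about $+,-,\times,\max$ alone.

### 3.4 Values of Continuous Functions

The value of $f$ is obtained by an iteration on nested intervals that reaches width zero after $n+1$ steps.

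**Theorem 10** *Under Assumption 1, suppose that $f$ is continuous. Then $f$ is computed exactly on $\mathbb R^n$ by a program of length $O(n^3s)$ in*

$$+,\quad-,\quad\times,\quad\sqrt{|\cdot|},\quad\oslash .$$

*This program can be constructed from $P$ in polynomial time.*

*Proof.* The listed operations provide $\max\{p,q\}=\tfrac12\big(p+q+\sqrt{|(p-q)^2|}\big)$ and $\rho=1\oslash(1+\sum x_i^2)$.

*The first enclosure.* Put $c=(\delta\rho)^{K+1}/4$. Both $c$ and the polynomial $1/c$ cost $O(n^2s)$ operations, so it suffices to compute $cf$. By Lemma 5(c) with $t=\delta\rho$, the value $cf(x)$ lies in $[-\delta\rho/4,\ \delta\rho/4]$.

*One step.* Suppose that $cf(x)\in[L,U]$, and that the width $d=U-L$ satisfies $0<d\le\delta\rho/2$. Perform a stage at scale $\lambda=d^{2K}$. For each run, compute $e_j=v_j^{1/K}$ by repeated square roots, and put

$$L_j=\frac{c\,(N_j-e_j)}{\max\{D_j,a_j\}},\qquad U_j=\frac{c\,(N_j+e_j)}{\max\{D_j,a_j\}} .$$

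We claim that

$$\omega_j>0\ \Longrightarrow\ cf(x)\in[L_j,U_j]. \tag{7}$$

Let $\sigma$ be the path of the run. By Lemma 5(a) with $C=\mathbb R^n$ and $t=a_j$, some point follows $\sigma$. Hence $\sigma$ has the outcome "$<$" at the branch $J$, and so $D_j\ge m_\sigma(x)\ge a_j$.

If $v_j=0$, then $x$ follows $\sigma$, and $D_jf(x)=N_j$. If $v_j>0$, then $e_j<a_j$, and Lemma 5(b) with $t=e_j$ gives $|D_jf(x)-N_j|<e_j$. This proves (7).

Now set

$$\Delta^-=\max_j\,\omega_j\max\{0,L_j-L\},\qquad \Delta^+=\max_j\,\omega_j\max\{0,U-U_j\}.$$

By (7) and $0\le\omega_j\le1$, the interval $[L+\Delta^-,\ U-\Delta^+]$ still contains $cf(x)$. In particular, $0\le\Delta^\pm\le d$.

*Termination.* Choose $j$ with $\omega_j=1$, by Lemma 6(b). The new interval lies in $[L_j,U_j]$, so its width $d'$ is at most $2v_j^{1/K}/a_j$. Since $v_j^{1/(4K)}\le a_j\le\frac12$, it follows that

$$d'\le v_j^{1/(2K)} .$$

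Thus, if $d'>0$, then $v_j$ is positive and the next scale $d'^{\,2K}$ is at most $v_j$. By Lemma 7, the width is zero after at most $n+1$ steps.

*Removal of the divisions.* It remains to compute $\Delta^\pm$ with the listed operations, in such a way that the result is $0$ when $d=0$.

Regard $x,c,L,U$ and the numbers (4) as inputs. The step then has length $r=O(n^2s)$, and for $d>0$ every divisor is at least

$$\varepsilon_n=d^{\,2K(4K)^{2n+1}} .$$

Lemma 1 gives a pair $(A,B)$ for each of $\Delta^\pm$. Put $A_0=dA$ and $B_0=dB$. By Lemma 1(b), there is a fixed $k=O(n^2s)$ such that, whenever $d>0$,

$$A_0/B_0=\Delta^\pm\in[0,d],\qquad B_0\ge d^{\,2^k}.$$

For $0\le i<k$, compute

$$B_{i+1}=\sqrt{|B_i|},\qquad A_{i+1}=A_i\oslash B_{i+1}.$$

If $d>0$, then by induction $|A_i|\le B_i=B_{i+1}^2$. So nothing is clipped, and the ratio $A_i/B_i$ is preserved. At the end $B_k\ge d$, whence $|A_k|\le dB_k\le B_k^2$. Therefore $A_k\oslash B_k=\Delta^\pm$.

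If $d=0$, all $A_i$ and $B_i$ vanish. The result is $0$, and the interval is left unchanged.

After exactly $n+1$ steps, each of length $O(n^2s)$, the left endpoint is $cf(x)$. Multiplication by $1/c$ gives $f(x)$. ∎

**Remark 2** Some operation beyond $+,-,\times,\max$ and division by nonvanishing quantities is needed, even for Lipschitz $f$. Any program in those operations has a directional derivative that is piecewise linear in the direction. The function $x_1^2/(|x_1|+|x_2|)$, with value $0$ at the origin, satisfies Assumption 1. It equals its own directional derivative at the origin, and it is not piecewise linear.

### 3.5 Consequences for Interval Computations

The *natural extension* of a program replaces each operation by its exact range over the intervals of its arguments. Let $\mathrm w(\boldsymbol X)$ denote the width of a box $\boldsymbol X$.

**Corollary 11** *Let $f_1,\dots,f_n$ be continuous functions that satisfy Assumption 1. Let $\boldsymbol X$ range over the sub-boxes of a fixed box.*

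*(a) Each $f_i$ has a program of length $O(n^3s)$ whose natural extension contains the range of $f_i$ over $\boldsymbol X$ and has width $O(\mathrm w(\boldsymbol X)^\alpha)$ for some $\alpha>0$.*

*(b) If the given programs are root-free, the system $F=(f_1,\dots,f_n)=0$ has the same solutions as a system $H=0$ whose components are programs of length $O(n^3s)$ in $+,-,\times,\max$. The natural extension of $H$ has width $O(\mathrm w(\boldsymbol X))$. The maps $F$ and $H$ have the same topological degree on every box with no solution on its boundary.*

*Proof.* The operations of Theorem 10 are Hölder continuous with exponent $1/2$ on bounded sets. The operations $+,-,\times,\max$ are Lipschitz on bounded sets. Both width bounds follow by induction over the entries.

For (b), take the components of $H$ from Corollary 9. They have the same signs as those of $F$, so the straight-line homotopy from $F$ to $H$ has no new zeros. ∎

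Thus the failure in §2 can always be repaired, without splitting into cases, at polynomial cost per box. In case (b), the formulas of [7] for max also supply Lipschitz sets for $H$.

Corollary 11 is a statement about convergence, not about speed. The exponent $\alpha$ may be exponentially small, and $H$ may vanish to exponentially high order at a solution. No claim is made about interval Newton iteration for $H$.

## 4 Discontinuous Functions

Jumps of $f$ itself, such as those of the gradient of a non-smooth objective in [7], cannot be removed. However, the chain (5) and property (6) use only Lemma 4, and so they hold for every program. By (6), in the last stage at $x$,

$$f(x)=\frac{\sum_j\omega_jN_j}{\sum_j\omega_jD_j},$$

and the denominator is positive.

Form this quotient in each of the $n+1$ stages. Clear the divisions by Lemma 1, first within each stage and then in $\rho$, and cross-multiply to obtain a pair $(A_i,B_i)$ for stage $i$. Let $T_i$ be the numerator of $\lambda_i$. This gives

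**Theorem 12** *Under Assumption 1, a plain program of length $O(n^3s)$ computes functions $T_1,\dots,T_n\ge0$ and pairs $(A_0,B_0),\dots,(A_n,B_n)$ with the following properties.*

*(a) If $T_i(x)=0$ and $i<n$, then $T_{i+1}(x)=0$.*

*(b) If exactly $i$ of the numbers $T_1(x),\dots,T_n(x)$ are positive, then $B_i(x)>0$ and $f(x)=A_i(x)/B_i(x)$.*

*The program is root-free if $P$ is, and it can be constructed from $P$ in polynomial time.*

However many branches $P$ contains, its discontinuities are thus confined to a choice among $n+1$ quotients of continuous functions. By (a), bisection makes this choice with $\lceil\log_2(n+1)\rceil$ tests.

The number $n+1$ cannot be lowered, by a standard argument on levels of discontinuity; compare [5]. Let $f(x)$ be the number of zero coordinates of $x$. Suppose that $\mathbb R^n$ is partitioned into sets on each of which $f$ is continuous.

Start with $x^0=0$. Given $x^i$, let $Z_i$ be the set that contains it. Choose an open neighborhood $O_i$ of $x^i$, inside all the earlier neighborhoods, such that $f=n-i$ on $O_i\cap Z_i$. For $i<n$, obtain $x^{i+1}\in O_i$ by perturbing one zero coordinate of $x^i$. Since $f(x^{i+1})=n-i-1$, this point lies in none of $Z_0,\dots,Z_i$. Hence the partition has at least $n+1$ sets.

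**Remark 3** The length bounds in Theorems 8, 10 and 12 remain valid if $P$ contains arbitrary real constants. The degree bound of Theorem 2 holds for real coefficients, so $K$ is unchanged. For Lemma 3, it suffices to take $\delta\le1/2$ smaller than the ratio of the least nonzero coefficient to the sum of all coefficients, in absolute value, for each of the finitely many polynomials involved. The numbers $\delta$ and $1/\delta$ then enter as additional real constants, and the construction is no longer claimed to take polynomial time.
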